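\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\res}[1]{\medskip\noindent\textbf{#1: }}
\newcommand{\rem}[1]{\medskip\noindent\textit{Remark #1: }}

\begin{document}

\title{\bf Smooth Quantile Curves With Rough Densities: Beating the Missing-at-Random Efficiency Bound and Correcting Nonignorable Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study imputation of a missing response when its conditional quantile curves are $s$-smooth in $d$ covariates on a cube. The conditional density is bounded above and below on its support, and the covariate density and response probability are H\"older continuous and bounded away from zero. We show that this model has unexpected identifying power when the conditional density is rough. Roughness excludes Lipschitz densities, but it holds for almost every quantile function in the sense of prevalence. At rough laws with $s>d+2$, a new imputation method carries each observed response along its own quantile curve to every other unit, with uniform error $o_p(n^{-1/2})$. If responses are missing at random on one known covariate region of positive volume, the resulting generalized method of moments estimator is regular and asymptotically normal, although nonresponse may be nonignorable everywhere else. No instrument or parametric response model is used. We derive the efficiency bound and show that the estimator attains it, provided response outside that region is never certain. When responses are missing at random everywhere, the bound involves the propensity score only through its mean, and for the response mean it is strictly below the classical bound at almost every law. For laws required to be rough down to scale $n^{-s/(s+d)}$, lower bounds show that the threshold $d+2$ cannot be lowered.
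\end{abstract}

\noindent{\it Key Words}: generalized method of moments, imputation, nonignorable nonresponse, quantile regression, semiparametric efficiency.

\section{Introduction}

Two benchmarks govern the analysis of missing responses. If responses are missing at random (MAR), the best attainable variance is the bound of Robins, Rotnitzky and Zhao (1994), Hahn (1998) and Chen, Hong and Tarozzi (2008), which grows with the inverse propensity score. If they are not, the data alone can neither reveal nor repair the problem (Molenberghs et al.\ 2008). Both benchmarks are derived for unrestricted outcome distributions. They are routinely carried over to models that add only smoothness, because smoothness is regarded as a regularity condition.

Many imputation estimators reach the first benchmark. Examples are kernel regression imputation (Cheng 1994), kernel-weighted donor imputation (Wang and Chen 2009), and sieve imputation (see Han and Ding 2026 for a recent account). Smaller variances are available under structural assumptions, such as a regression error independent of the covariates (M\"uller 2009). The second benchmark is usually circumvented by an instrument (D'Haultf\oe uille 2010; Wang, Shao and Kim 2014; Arellano and Bonhomme 2017) or by a parametric outcome family (Miao, Ding and Geng 2016).

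Chen and Yu (2014) combined quantile regression imputation with the generalized method of moments (GMM). Their modelling assumption is that every conditional quantile curve is smooth in the covariate. In their Remark 3 they suggest that the resulting variance can fall below the classical bound. A regular estimator can do this only if the model is locally overidentified (Chen and Santos 2018), and a smoothness assumption is not expected to have that effect. We make no claim about their estimator, but we show that smoothness of the quantile curves does have that effect. It forces the fine features of the conditional density to run along the curves. Where such features exist, they reveal the curves much more precisely than quantile regression does. We call the method that follows them quantile tracing imputation (QTI).

We answer three questions, under the boundedness and H\"older conditions of Section 2.1. (1) What do the observed data identify when the density is rough? For every smoothness $s>1$, they identify the family of population quantile curves, even under nonignorable nonresponse. Only the quantile levels attached to the curves remain unknown (Theorem 2). (2) What is then the efficiency bound? For $s>d+2$, MAR on one known region suffices for regular root-$n$ GMM estimation. The estimator attains a new bound if response outside that region is never certain (Theorem 3). Under MAR everywhere, this bound never exceeds the classical one, and for the mean it is almost always smaller (Corollary 1). (3) Is the condition on $s$ needed? When $s<d+2$, neither conclusion holds uniformly over laws that are rough down to scale $n^{-s/(s+d)}$ (Theorem 4).

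Irregular densities have been exploited before. Hall and Van Keilegom (2009) and Meister and Rei\ss\ (2013) obtain fast regression rates from singularities at the ends of the error distribution. The present work differs in three respects. (i) In the model, there is no independent additive error. The density may be continuous on its support, and its irregularities are unknown and may change with the covariate. (ii) In the objective, we study identification and efficiency bounds with missing responses. (iii) In the theory, the main step shows that every detected feature follows a quantile curve, at every law of the model. The gain is therefore not superefficiency of the Hodges type. Two ingredients are borrowed. Counting points in thin strips and linking the significant strips comes from Arias-Castro, Donoho and Huo (2006). Imputing for respondents as well as nonrespondents is used by M\"uller (2009) under independent errors.

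Section 2 introduces the method and gives the identification and efficiency results. Section 3 gives the lower bounds, and Section 4 works out an example. All proofs are in the Appendix.

\section{Proposed GMM Estimator Based On Quantile Tracing Imputation (QTI)}

Section 2.1 sets up the model and the imputation. Section 2.2 determines what is identified. Section 2.3 develops the large sample theory of the GMM estimator.

\subsection{QTI using local edges}

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, with $X\in\cX=[0,1]^d$ and $\delta\in\{0,1\}$. We observe $O_i=(X_i,\delta_i,\delta_iY_i)$. Write $f_X$ for the density of $X$, $F(y|x)$ for the conditional distribution function of $Y$, and $q(\tau,x)$ for its quantile function. Put
$$\pi(x,y)=P(\delta=1|X=x,Y=y),\qquad p(x)=P(\delta=1|X=x).$$

Fix $s>1$ and $0<\beta\le1$, and let $m=\lceil s\rceil-1$. Let $\|u\|_s$ be the largest of the sup norms of the derivatives of $u$ of orders $0,\dots,m$ and the $(s-m)$-H\"older constants of its derivatives of order $m$. For $L\ge1$, the model $\cP(L)$ consists of the laws satisfying:
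\begin{itemize}
\item[(M1)] $\|q(\tau,\cdot)\|_s\le L$ for every $\tau\in[0,1]$.
\item[(M2)] $L^{-1}(\tau'-\tau)\le q(\tau',x)-q(\tau,x)\le L(\tau'-\tau)$ for all $\tau<\tau'$ and all $x$.
\item[(M3)] $L^{-1}\le f_X\le L$ on $\cX$, $\pi\ge L^{-1}$ on $\cX\times\mathbb R$, and both functions are $\beta$-H\"older with constant $L$.
\end{itemize}
Condition (M2) says that the conditional density $f(y|x)$ lies between $L^{-1}$ and $L$ on its support. MAR is not assumed. Let $\cP=\bigcup_L\cP(L)$. The rank $U=F(Y|X)$ is uniform and independent of $X$, and $Y=q(U,X)$.

For an interval $I\subset[0,1]$, let $q_I(\cdot,x)$ be the affine function that agrees with $q(\cdot,x)$ at the endpoints of $I$. Define
$$\Omega_q(u)=\min_{x\in\cX}\ \min_{|I|=u}\ \max_{\tau\in I}|q(\tau,x)-q_I(\tau,x)|.$$
For $H>0$, we call $q$, or its law, \emph{$H$-rough} if for some $L$
\begin{equation}\label{rough}
\Omega_q(u)\ge u^{1+H}/L
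\end{equation}
for all $0<u\le1/L$. Let $\cR_n(L,H)$ be the set of laws in $\cP(L)$ that satisfy (\ref{rough}) for $\ell_n\le u\le1/L$, where $\ell_n=n^{-s/(s+d)}$.

A Lipschitz density has $\Omega_q(u)=O(u^2)$, so it is not $H$-rough for $H<1$. Within the model, however, roughness is typical. Let $\mathbb B$ be the Banach space of functions $q$ on $[0,1]\times\cX$ with $q$ and $\partial_\tau q$ continuous and with finite norm $\sup_\tau\|q(\tau,\cdot)\|_s+\|\partial_\tau q\|_\infty$. Its members with $\partial_\tau q>0$ form an open set, and each satisfies (M1) and (M2) for some $L$. A Borel set is \emph{shy} if some compactly supported probability measure vanishes on all of its translates. A property holds for \emph{almost every} $q$ if it holds outside a shy set (Hunt, Sauer and Yorke 1992). In finite dimensions this is the Lebesgue notion.

\res{Lemma 1} Almost every $q\in\mathbb B$ is $H$-rough for every $H>0$.

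\medskip
Results of this kind are known for H\"older spaces (Clausel and Nicolay 2010), and we prove Lemma 1 by the usual random series argument.

To define the imputation, choose $\eta$ with
\begin{equation}\label{eta}
0<\eta<\frac{s-1}{2s},\qquad \eta<\beta(\eta+1/s).
\end{equation}
Every sufficiently small $\eta>0$ qualifies. Set
$$h=\Big\{\frac{(\log n)^2}{n}\Big\}^{1/\{1+d/s+(d+2)\eta\}},\quad a=h^\eta,\quad \rho=\big\lceil a^{-1}h^{-1/s}\big\rceil^{-1},\quad \Delta=\frac{h\log n}{a}.$$
Divide $\cX$ into closed cubes $Q$ of side $\rho$, with centres $x_Q$. Divide each $Q$ into $K^d$ congruent subcubes $A$, where $K=4dm^2$.

A \emph{candidate} over $Q$ is a pair $(\phi,b)$. Here $\phi$ is a polynomial in $x-x_Q$ of degree at most $m$ with coefficients in $n^{-1}\mathbb Z\cap[-\log n,\log n]$, and $b\in n^{-1}\mathbb Z\cap(0,h]$. The imputed values are obtained as follows.
\begin{enumerate}
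\item For each candidate and each subcube $A$ of $Q$, compare the counts just above and just below $\phi$:
$$Z_A=\frac1{n|A|}\sum_{i:X_i\in A}\delta_i\big[1\{0<Y_i-\phi(X_i)\le b\}-1\{-b<Y_i-\phi(X_i)\le0\}\big].$$
Call $\phi$ an \emph{edge} over $Q$ if, for some $b$, $|Z_A|\ge ah$ for all $K^d$ subcubes.
\item For a respondent $j$ and a unit $i\neq j$, cut the segment from $X_j$ to $X_i$ at points $z_0=X_j,z_1,\dots,z_k=X_i$, with $k\le d/\rho+1$, so that each piece $[z_{l-1},z_l]$ lies in a cube $Q_l$.
\item Start from $y_0=Y_j$. At step $l$, take an edge $\phi_l$ over $Q_l$ with $|\phi_l(z_{l-1})-y_{l-1}|\le\Delta$, using any fixed rule to choose among several, and put $y_l=\phi_l(z_l)$. If there is no such edge, report failure.
\item Set $y^*_{ij}=y_k$, and set $y^*_{jj}=Y_j$.
\end{enumerate}
Let $\cS_n$ be the observable event that no failure is reported. The procedure does not use $L$, and it takes polynomial time for fixed $s$ and $d$.

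Apart from a nearly constant weight, $Z_A$ estimates
$$T_A=\frac1{|A|}\int_A D(x)\,dx,\qquad D(x)=F(\phi(x)+b|x)-2F(\phi(x)|x)+F(\phi(x)-b|x).$$
The next lemma is the key step. If $\phi$ cuts across the quantile curves, then $D$ averages out. A large contrast can therefore occur only along a quantile curve.

\res{Lemma 2} Assume (M1) and (M2). Let $0<a\le1$ and $0<b\le h\le1$. Let $Q\subset\cX$ be a cube of side $\rho\le ah^{1/s}$, and let $\phi$ be any polynomial of degree at most $m$. If $|T_A|\ge c\,ah$ for some $c>0$ and all $K^d$ subcubes, then for some $\tau\in[0,1]$
$$\sup_{x\in Q}|\phi(x)-q(\tau,x)|\le Ch/a,$$
where $C$ depends only on $c,L,s,d$.

\medskip
The errors of the individual steps add up to at most
\begin{equation}\label{kappa}
\kappa_n=\frac{\Delta\log n}{\rho}=n^{-e(\eta)+o(1)},\qquad e(\eta)=\frac{s-1-2s\eta}{s+d+s(d+2)\eta}>0.
\end{equation}

\res{Theorem 1} Let $s>1$, let $\eta$ satisfy (\ref{eta}), and fix $L$.

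(i) With no roughness assumption,
$$\sup_{P\in\cP(L)}P\Big\{\cS_n\text{ occurs and }\max_{j:\delta_j=1}\max_{i\le n}|y^*_{ij}-q(U_j,X_i)|>\kappa_n\Big\}\to0.$$

(ii) If $0<H<\eta$, then $\inf_{P\in\cR_n(L,H)}P(\cS_n)\to1$.

(iii) If $P\in\cP$ and $f(\cdot|x)$ is Lipschitz on its support uniformly in $x$, then $P(\cS_n)\to0$.

\medskip
Thus $y^*_{ij}$ is, up to $\kappa_n$, the response that unit $i$ would have at the rank of respondent $j$. Its error is $o(n^{-1/2})$ when $e(\eta)>1/2$, that is, when
\begin{equation}\label{rootn}
(d+6)s\eta<s-d-2.
\end{equation}
Such an $\eta>0$ exists exactly when $s>d+2$.

\subsection{Identification under nonignorable nonresponse}

Call two laws \emph{equivalent} if they give $O$ the same distribution. Theorem 1 does not use MAR, and it determines the whole equivalence class of a rough law.

\res{Theorem 2} Let $s>1$, and let $P\in\cP$ be $H$-rough, with $H<\eta$ for some $\eta$ satisfying (\ref{eta}). The laws in $\cP$ equivalent to $P$ are exactly the following. Take a $\beta$-H\"older probability density $\lambda$ on $[0,1]$ such that
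$$\lambda(u)\ge\max_{x\in\cX}\pi(x,q(u,x))\quad\text{for all }u.$$
Draw $X\sim f_X$ and, independently, $V\sim\lambda$. Put $Y=q(V,X)$, and let the unit respond with probability $\pi(X,Y)/\lambda(V)$.

\rem{1} Three consequences are immediate at such laws. First, MAR is refutable within $\cP$: an equivalent MAR law exists only if $\pi(x,q(u,x))$ is a function of $x$ times a function of $u$. Second, if response is known to be ignorable at one given covariate value, then $\lambda\equiv1$ and the full law is identified. Third, the constraint on $\lambda$ has the form of the instrumental variable bound of Manski (2003). The covariate acts as an instrument for the rank, although it is excluded from neither the outcome nor the response mechanism.

\subsection{Weighted GMM estimator based on QTI}

Fix a known closed set $\cX_0\subset\cX$ of positive volume. Let $\cP_0(L)$ consist of the laws in $\cP(L)$ with $\pi(x,y)=p(x)$ for $x\in\cX_0$. Ordinary MAR is the case $\cX_0=\cX$. All respondents are used to find edges, but only those in $\cX_0$ serve as donors. Put
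$$\delta^0_j=\delta_j1\{X_j\in\cX_0\},\qquad N=\sum_{j}\delta_j^0,\qquad p_0=E\delta^0.$$

The parameter $\theta_0\in\mathbb R^{d_\theta}$ solves $Eg(Y,X;\theta)=0$, where $g$ has $r\ge d_\theta$ components. The GMM conditions listed in the Appendix require identification, nonsingularity, and Lipschitz dependence of $g$ and $\partial g/\partial\theta$ on $(y,\theta)$. Our estimating function is
\begin{equation}\label{Gn}
G_n(\theta)=\frac1{nN}\sum_{i=1}^n\sum_{j=1}^n\delta^0_j\,g(y^*_{ij},X_i;\theta).
\end{equation}
Every unit, responding or not, receives $N$ equally weighted imputed values. Let $\tilde\theta_n$ minimize $|G_n(\theta)|^2$, and define
$$\hat\mu_i=\frac1N\sum_j\delta^0_jg(y^*_{ij},X_i;\tilde\theta_n),\qquad \hat\gamma_j=\frac1n\sum_ig(y^*_{ij},X_i;\tilde\theta_n),$$
$$\hat V=\frac1n\sum_i\hat\mu_i^{\otimes2}+\frac n{N^2}\sum_j\delta_j^0\hat\gamma_j^{\otimes2},$$
where $v^{\otimes2}=vv^T$. The QTI-GMM estimator and its variance estimator are
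$$\hat\theta_n=\arg\min_{\theta\in\Theta}G_n^T(\theta)\hat V^{-1}G_n(\theta),\qquad \hat\Sigma=(\hat\Gamma^T\hat V^{-1}\hat\Gamma)^{-1},$$
with $\hat\Gamma=\partial G_n(\hat\theta_n)/\partial\theta^T$. If failure is reported, or these expressions are undefined, any other estimator may be substituted.

The population counterparts are $\Gamma=E\{\partial g(Y,X;\theta_0)/\partial\theta^T\}$,
$$\mu(x)=\int_0^1g(q(u,x),x;\theta_0)\,du,\qquad\gamma(u)=E\,g(q(u,X),X;\theta_0),$$
and
\begin{equation}\label{Vstar}
V_*=E\mu(X)^{\otimes2}+\frac{E\gamma(U)^{\otimes2}}{p_0},\qquad\Sigma_*=(\Gamma^TV_*^{-1}\Gamma)^{-1}.
\end{equation}
We write $P_n\to P$ when the law of $O$ converges weakly.

\res{Theorem 3} Let $s>d+2$ and let $\eta$ satisfy (\ref{eta}) and (\ref{rootn}). Let $P\in\cP_0(L)$ be $H$-rough with $H<\eta$, and assume the GMM conditions at $P$.

(i) Let $P_n\in\cP_0(L)$ satisfy the moment equation at $\theta_n\in\Theta$. Suppose that either

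\quad(a) the laws of $(O_1,\dots,O_n)$ under $P_n$ are contiguous to those under $P$, or

\quad(b) $P_n\in\cR_n(L,H)$ for large $n$ and $P_n\to P$.

\noindent Then $P_n(\cS_n)\to1$ and, under $P_n$,
$$\sqrt n(\hat\theta_n-\theta_n)\to_dN(0,\Sigma_*),\qquad\hat\Sigma\to_p\Sigma_*.$$

(ii) Suppose also that $\pi(x,y)<1$ whenever $x\notin\cX_0$. Then $\Sigma_*$ is the semiparametric efficiency bound at $P$. That is, there are regular parametric submodels through $P$, each contained in some $\cP_0(L')$ and satisfying the moment restriction, whose inverse information matrices for $\theta$ converge to $\Sigma_*$.

\medskip
Part (i)(a) includes $P_n=P$. Since $L$ can be taken arbitrarily large, it shows that $\hat\theta_n$ is regular. By part (ii) and the convolution theorem (van der Vaart 1998, Chapter 8), no regular estimator has a smaller asymptotic variance.

Under MAR the classical bound is $\Sigma_0=(\Gamma^TV_0^{-1}\Gamma)^{-1}$, where
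$$V_0=E\mu(X)^{\otimes2}+E\{\varepsilon^{\otimes2}/p(X)\},\qquad\varepsilon=g(Y,X;\theta_0)-\mu(X).$$

\res{Corollary 1} Under the conditions of Theorem 3 with $\cX_0=\cX$,
\begin{equation}\label{gap}
V_0-V_*=E\Big[p(X)\Big\{\frac{\varepsilon}{p(X)}-\frac{\gamma(U)}{p_0}\Big\}^{\otimes2}\Big],
\end{equation}
so $\Sigma_*\le\Sigma_0$. For $\theta_0=EY$ and any given $f_X$ and $p$, the inequality is strict for almost every quantile function in $\mathbb B$.

\medskip
The analyst need not know whether the law is rough. The next result bounds the probability of reporting a wrong confidence region.

\res{Corollary 2} Let $s>d+2$ and let $\eta$ satisfy (\ref{eta}) and (\ref{rootn}). Let $\mathcal K\subset\cP_0(L)$ be closed under locally uniform convergence of $(f_X,q,\pi)$, and assume the GMM conditions at each of its members. Then, with no roughness assumption,
$$\limsup_n\sup_{P\in\mathcal K}P\big\{\cS_n\text{ occurs and }n(\hat\theta_n-\theta_0)^T\hat\Sigma^{-1}(\hat\theta_n-\theta_0)>\chi^2_{d_\theta,1-\alpha}\big\}\le\alpha.$$

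\rem{2} Corollary 2 bounds a joint probability, and does not assert coverage conditional on $\cS_n$. At a fixed law covered by Theorem 3, the region is reported with probability tending to one and has limiting coverage $1-\alpha$. At a fixed law with a Lipschitz density, failure is reported with probability tending to one. Under MAR one can then use a conventional estimator.

\section{Sharpness of the Smoothness Condition}

The proof of Theorem 1 uses roughness only at scales above $\ell_n$, which is why Theorem 3(i)(b) holds over $\cR_n(L,H)$. We now show that over this class no method can lower the threshold $d+2$. It suffices to consider $\theta(P)=E_PY$.

\res{Theorem 4} Let $1<s<d+2$ and $H>0$, and let $L$ be sufficiently large.

(i) If $\cX_0\ne\cX$, there is $c>0$ such that, for all large $n$, every estimator $\check\theta_n$ satisfies
$$\sup_{P\in\cP_0(L)\cap\cR_n(L,H)}P\big\{|\check\theta_n-\theta(P)|\ge c\,n^{-(s-1)/(s+d)}\big\}\ge\tfrac12.$$
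In particular, uniform root-$n$ estimation over this class is impossible.

(ii) If $\cX_0=\cX$, there is an $H$-rough $P\in\cP_0(L)$ with $V_*<V_0$ and the following property. If $v>0$ and $\sqrt n\{\check\theta_n-\theta(P_n)\}\to_dN(0,v)$ along every sequence $P_n\in\cP_0(L)\cap\cR_n(L,H)$ with $P_n\to P$, then $v\ge V_0$.

\rem{3} For $H<\eta$, the average of the $y_{ij}^*$ over all units and donors estimates $EY$ with error $O_p(\kappa_n+n^{-1/2})$, uniformly over the class in (i). As $\eta\downarrow0$, $e(\eta)\to(s-1)/(s+d)$. The exponent in (i) is therefore sharp in the limit $H\downarrow0$. Theorem 4 does not cover $s=d+2$. Nor does it exclude a lower threshold for laws that are known to be rough at scales much finer than $\ell_n$.

\section{An Analytical Example}

Let $Y=\nu(X)+\sigma(X)\epsilon$, where $\nu$ and $\sigma>0$ are $s$-smooth. Let $\epsilon$ be independent of $X$, with mean zero, variance one, and a bi-Lipschitz, $H$-rough quantile function. The procedure is not told that the law has this form. In the cubic spline setting of Chen and Yu (2014), $d=1$ and $s=4$. With $\beta=1$, Theorem 3 then applies for $H<\eta<1/28$. For the mean under MAR,
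$$V_0=\mathrm{Var}\,\nu(X)+E\frac{\sigma^2(X)}{p(X)},\qquad V_*=\mathrm{Var}\,\nu(X)+\frac{\{E\sigma(X)\}^2}{Ep(X)}.$$
For constant $\sigma$, the factor $E\{1/p(X)\}$ is replaced by $1/Ep(X)$, and the ratio $V_0/V_*$ can be arbitrarily large. With no missing data, $V_0-V_*=\mathrm{Var}\,\sigma(X)$, so even the sample mean is inefficient under heteroscedasticity. If MAR holds only on $\cX_0$, the sole change in $V_*$ is that $Ep(X)$ becomes $P(\delta=1,X\in\cX_0)$.

These results are asymptotic. The procedure may need very large samples, and we have not studied it numerically. The results can also be read as a caution: when the density is allowed to be rough, smoothness of the quantile curves and of the response probability is a substantive identifying assumption.

\section*{Appendix}

The GMM conditions at a law $P$ are as follows.

(a) $\Theta$ is compact, and $\theta_0$ is an interior point and the unique zero of $Eg(Y,X;\theta)$.

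(b) $g$ is measurable and differentiable in $\theta$. For $y$ in any bounded set, $g$ and $\partial g/\partial\theta$ are bounded and Lipschitz in $(y,\theta)$, uniformly in $x$.

(c) $\Gamma$ has full column rank and $V_*$ is nonsingular.

\medskip
Below, $c$ and $C$ are positive constants that may change from line to line. In Parts B and C, they and the meaning of ``large $n$'' are uniform over $\cP(L)$.

\subsection*{A: Proof of Lemma 1}

Since $|\Omega_q-\Omega_{q'}|\le2\|q-q'\|_\infty$, the set on which (\ref{rough}) holds for all $u\le1/L$ is closed. Hence the set of functions that are $H$-rough for every $H$ is Borel.

Fix a $C^\infty$ function $\psi$ supported in $[0,1]$ with $\psi(1/2)=1$. For signs $\omega_{jk}\in\{-1,1\}$, put
\begin{equation}\label{W}
W(\tau)=\sum_{j\ge1}\sum_{k=0}^{2^j-1}\omega_{jk}\,j^{-2}2^{-j}\psi(2^j\tau-k).
\end{equation}
The series converges in $C^1$, uniformly in the signs. With independent fair signs, the law of $W$ therefore has compact support in $\mathbb B$. It suffices to show that, for each fixed $q\in\mathbb B$, the function $q+W$ is almost surely $H$-rough for every $H$.

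Let $I_{jk}=[k2^{-j},(k+1)2^{-j}]$. Let $e_{jk}(x)$ be the value of $(q+W)(\cdot,x)$ at the midpoint of $I_{jk}$ minus the average of its values at the endpoints. Levels above $j$ contribute nothing to $e_{jk}(x)$, and level $j$ contributes $\omega_{jk}j^{-2}2^{-j}$. Given the lower levels and $x$, the events $|e_{jk}(x)|\ge j^{-2}2^{-j}$ are thus independent over $k$, each with probability at least $1/2$.

The probability that $j^2$ consecutive events fail at some point of the grid of mesh $4^{-j}$ in $\cX$ is at most $(4^j+1)^d2^j2^{-j^2}$. This is summable. Also, $e_{jk}$ is Lipschitz in $x$, uniformly in $j$ and $k$. By the Borel--Cantelli lemma, almost surely, for all large $j$ and all $x$, any $j^2$ consecutive intervals include one with $|e_{jk}(x)|\ge j^{-2}2^{-j}/2$.

For small $u$, take the least $j$ with $(j^2+1)2^{-j}\le u$. Then $u\le2j^22^{-j}$, and every interval $I$ of length $u$ contains $j^2$ consecutive intervals $I_{jk}$. For each of them, $|e_{jk}(x)|$ is at most twice the maximal deviation from the chord on $I$. Hence $\Omega_{q+W}(u)\ge u/(8j^4)\ge cu/\log^4(1/u)$. \hfill$\square$

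\subsection*{B: Proof of Lemma 2}

We use Markov's inequality: on an interval of length $t$, a polynomial $R$ of degree at most $m$ satisfies $\|R'\|_\infty\le2m^2\|R\|_\infty/t$.

\textbf{(1) Nearby quantile curves have nearby slopes.} Suppose $\|u\|_s\le2L$. Apply Markov's inequality to the Taylor polynomial of $u$ at $x$, on a coordinate segment of length $t\le1$ containing $x$. This gives $|\partial_ku(x)|\le C(\|u\|_\infty/t+t^{s-1})$. Taking $t=(\|u\|_\infty/2L)^{1/s}$ yields $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/s}$. By (M2), two quantile curves that are within $z$ at one point are within $L^2z$ everywhere. Therefore
\begin{equation}\label{slope}
|q(\tau,x)-q(\tau',x)|\le z\text{ for some }x\quad\Longrightarrow\quad\|\nabla q(\tau,\cdot)-\nabla q(\tau',\cdot)\|_\infty\le Cz^{1-1/s}.
\end{equation}

\textbf{(2) A direction in which $\phi$ crosses the curves.} Since $T_A\ne0$, there is $x_0\in Q$ with $D(x_0)\ne0$. The interval $[\phi(x_0)-b,\phi(x_0)+b]$ then meets the conditional support, so $|\phi(x_0)-q(\tau_0,x_0)|\le h$ for some $\tau_0$. Let $\bar q$ be the degree $m$ Taylor polynomial of $q(\tau_0,\cdot)$ at $x_0$. As $\rho^s\le h$, on $Q$ we have
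\begin{equation}\label{taylor}
|q(\tau_0,\cdot)-\bar q|\le Ch,\qquad|\nabla q(\tau_0,\cdot)-\nabla\bar q|\le Ch^{1-1/s}.
\end{equation}
Put $R=\phi-\bar q$ and $M=\sup_Q|R|$. It suffices to prove $M\le Ch/a$, and we may assume $M>2h$.

Since $|R(x_0)|\le h<M/2$, some coordinate $k$ satisfies $B:=\sup_Q|\partial_kR|\ge M/(2d\rho)$. By Markov's inequality, the partial derivatives of $\partial_kR$ are at most $2m^2B/\rho$ on $Q$. Because $K=4dm^2$, we get $|\partial_kR|\ge B/2$ throughout a subcube $A$ that contains a maximizer of $|\partial_kR|$.

\textbf{(3) A transport equation.} By (M1) and (M2), $F(y|x)$ is Lipschitz in $(x,y)$. So $\Psi(x,t)=F(\phi(x)+t|x)$ is Lipschitz on $Q\times\mathbb R$, and $0\le\partial_t\Psi\le L$ wherever it is differentiable. Consider such a point, with $x$ interior to $Q$ and $|t|\le b$.

If $\phi(x)+t$ lies outside the closed conditional support, all first derivatives of $\Psi$ vanish there. Otherwise $\phi(x)+t=q(\tau,x)$ for some $\tau$. Differentiating the identity $\Psi(x',q(\tau,x')-\phi(x'))=\tau$ at $x'=x$ gives
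$$\partial_k\Psi=\{\partial_k\phi(x)-\partial_kq(\tau,x)\}\,\partial_t\Psi.$$
Here $|q(\tau,x)-q(\tau_0,x)|\le b+M+Ch\le CM$. By (\ref{slope}) and (\ref{taylor}), in both cases
\begin{equation}\label{transport}
|\partial_k\Psi-\partial_kR\;\partial_t\Psi|\le CM^{1-1/s}.
\end{equation}
By Rademacher's theorem this holds almost everywhere on $Q\times[-b,b]$.

\textbf{(4) Averaging.} Put $J(x)=\int_{-b}^b\mathrm{sign}(t)\Psi(x,t)\,dt$. Then $J$ is Lipschitz and $0\le J\le Lh^2$. Also $D(x)=\int_{-b}^b\mathrm{sign}(t)\partial_t\Psi(x,t)\,dt$. Integrating (\ref{transport}) in $t$ gives, for almost every $x$,
$$|\partial_kJ-D\,\partial_kR|\le ChM^{1-1/s}.$$
Divide by $\partial_kR$ and average over $A$. On each segment of $A$ in direction $k$, integration by parts and the bounds of step (2) give $|\int\partial_kJ/\partial_kR\;dx_k|\le Ch^2/B$. Hence
$$c\,ah\le|T_A|\le\frac{Ch^2}{\rho B}+\frac{ChM^{1-1/s}}{B}\le Ch\Big\{\frac hM+a\Big(\frac hM\Big)^{1/s}\Big\},$$
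where the last step uses $B\ge M/(2d\rho)$ and $\rho\le ah^{1/s}$. One of the two terms in braces is at least a constant multiple of $a$. In either case $M\le Ch/a$. \hfill$\square$

\subsection*{C: Proof of Theorem 1}

\textbf{(1) Concentration.} Put $w(x,y)=f_X(x)\pi(x,y)$. For a candidate over $Q$, let $w_0=w(x_Q,\phi(x_Q))\in[L^{-2},L]$. We have $|\nabla\phi|\le C\log n$ on $Q$, and $h\le\rho$ for large $n$. So $|w-w_0|\le C(\rho\log n)^\beta$ on the strip $\{x\in Q,\ |y-\phi(x)|\le b\}$. By (\ref{eta}),
$$|EZ_A-w_0T_A|\le Ch(\rho\log n)^\beta=o(ah).$$

The definition of $h$ gives $nh\rho^da^2\asymp(\log n)^2$. The summands of $Z_A$ are therefore bounded by $C/(n\rho^d)\le Ca^2h/(\log n)^2$, and $\mathrm{Var}\,Z_A\le Ch/(n\rho^d)\le C(ah/\log n)^2$. Bernstein's inequality gives $P(|Z_A-EZ_A|>ah/4)\le2\exp\{-c(\log n)^2\}$. There are at most $n^C$ choices of $(Q,A,\phi,b)$. Thus, with probability tending to one uniformly over $\cP(L)$,
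\begin{equation}\label{conc}
|Z_A-w_0T_A|\le ah/2\quad\text{for all }(Q,A,\phi,b).
\end{equation}
We work on this event. Every edge then has $|T_A|\ge ah/(2L)$ on all its subcubes. By Lemma 2, every edge lies within $Ch/a$ of a quantile curve throughout its cube.

\textbf{(2) Proof of (i).} Consider a completed trace from respondent $j$ to unit $i$. Put $\tau_0=U_j$, and let $\tau_l$ be the level of the curve that step (1) attaches to $\phi_l$. Then $|y_l-q(\tau_l,z_l)|\le Ch/a$ for every $l\ge0$, and for large $n$
$$|q(\tau_l,z_{l-1})-q(\tau_{l-1},z_{l-1})|\le\Delta+2Ch/a\le2\Delta.$$
By (M2), $|\tau_l-\tau_{l-1}|\le2L\Delta$. Consequently
$$|y^*_{ij}-q(U_j,X_i)|\le Ch/a+2L^2\Delta(d/\rho+1)\le\kappa_n$$
for large $n$.

\textbf{(3) Proof of (ii).} We claim that for every cube $Q$ and every $\tau\in[0,1]$, some edge over $Q$ lies within $Ch$ of $q(\tau,\cdot)$ on $Q$.

Choose an interval $I\ni\tau$ in $[0,1]$ of length $h/L$, which lies in $[\ell_n,1/L]$ for large $n$. Its image $I'=q(I,x_Q)$ has length at most $h$. Let $v$ be $F(\cdot|x_Q)$ minus its chord on $I'$. This chord is the inverse of $q_I(\cdot,x_Q)$, whose slope is at most $L$. Hence $\max_{I'}|v|\ge\Omega_q(h/L)/L\ge ch^{1+H}$.

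Let $y$ maximize $|v|$, and let $b'$ be its distance to the nearer endpoint of $I'$. One of $v(y\pm b')$ is zero and the other is at most $|v(y)|$ in absolute value. So the ranks $t_-,t_0,t_+$ of $y-b',y,y+b'$ at $x_Q$ satisfy
$$|t_+-2t_0+t_-|=|v(y+b')-2v(y)+v(y-b')|\ge ch^{1+H}.$$
In particular $b'\ge ch^{1+H}/L\ge1/n$ for large $n$.

Round $b'$ down to $b\in n^{-1}\mathbb Z$. Let $\phi$ be the Taylor polynomial of $q(t_0,\cdot)$ at $x_Q$, with coefficients rounded to $n^{-1}\mathbb Z$. For large $n$, $(\phi,b)$ is a candidate. On $Q$,
$$\phi(x)-q(t_0,x)=O(\rho^s+1/n)=O(ah),$$
and by (\ref{slope}),
$$q(t_\pm,x)-q(t_0,x)=\pm b+O(\rho h^{1-1/s}+1/n)=\pm b+O(ah).$$
Thus $D(x)=t_+-2t_0+t_-+O(ah)$ throughout $Q$. Since $H<\eta$, we have $h^{1+H}/(ah)\to\infty$. By (\ref{conc}), $\phi$ is an edge for large $n$. As $t_0\in I$, the claim follows.

At each step of a trace, $y_{l-1}$ is within $Ch/a$ of $q(\tau_{l-1},z_{l-1})$. The claim supplies an edge over $Q_l$ whose value at $z_{l-1}$ is within $Ch/a+Ch\le\Delta$ of $y_{l-1}$. No trace fails.

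\textbf{(4) Proof of (iii).} If the density is Lipschitz, then $D(x)=O(h^2)=o(ah)$ whenever $[\phi(x)-b,\phi(x)+b]$ lies in the conditional support. The strip around any edge must therefore meet $q(0,\cdot)$ or $q(1,\cdot)$. By step (1), the edge stays within $Ch/a$ of that curve on its cube. With probability tending to one, some respondent has rank in $[1/3,2/3]$. Since $\Delta\to0$, its trace fails at the first step. \hfill$\square$

\subsection*{D: Proof of Theorem 2}

Take $\lambda$ as in the theorem, with distribution function $\Lambda$. The constructed law has quantile function $q(\Lambda^{-1}(\tau),x)$. Its response probability can be written as $\min\{1,\pi(x,y)/\lambda(F(y|x))\}$. Since $\lambda$ is H\"older and bounded above and below, and $F$ is Lipschitz, this law belongs to $\cP$. On $\{\delta=1\}$, the pair $(X,V)$ has subdensity $f_X(x)\pi(x,q(u,x))$, as $(X,U)$ does under $P$. The law of $X$ is unchanged, so the two laws are equivalent.

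Conversely, let $\bar P\in\cP$ be equivalent to $P$, with components $\bar q,\bar F,\bar f,\bar\pi$. The covariate densities agree and $\pi f=\bar\pi\bar f$ almost everywhere, so the supports agree. For a respondent, both $U_j=F(Y_j|X_j)$ and $\bar U_j=\bar F(Y_j|X_j)$ are functions of $O_j$. Apply Theorem 1(ii) to $P$, and Theorem 1(i) to both laws. This shows that
$$P\{\delta_1=1,\ |q(U_1,X_2)-\bar q(\bar U_1,X_2)|>2\kappa_n\}\to0.$$
The difference inside does not depend on $n$, so it vanishes almost surely on $\{\delta_1=1\}$. By (M3) and continuity, $q(F(y|x),\cdot)=\bar q(\bar F(y|x),\cdot)$ for every $(x,y)$ in the support.

Fix $x_0$ and put $\Lambda(u)=\bar F(q(u,x_0)|x_0)$, a bi-Lipschitz bijection of $[0,1]$. Then $q(u,\cdot)=\bar q(\Lambda(u),\cdot)$, so $\bar F=\Lambda\circ F$. Combining this with $\pi f=\bar\pi\bar f$ gives
$$\Lambda'(u)=\pi(x,q(u,x))/\bar\pi(x,q(u,x))$$
for almost every $(x,u)$. The right side is $\beta$-H\"older. So $\Lambda'$ has a $\beta$-H\"older version $\lambda$, for which the identity holds everywhere. The lower bound on $\lambda$ follows from $\bar\pi\le1$. \hfill$\square$

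\subsection*{E: Proofs of Theorem 3 and Corollaries 1 and 2}

\textbf{(1) An auxiliary estimator.} Let $P_n\in\cP_0(L)$ satisfy the moment equation at $\theta_n$. Suppose that its components $(f_{X,n},q_n,\pi_n)$ converge locally uniformly to those of a law $P$ satisfying the GMM conditions. Roughness is not assumed in this step. Then $E_{P_n}g\to E_Pg$ uniformly in $\theta$, and so $\theta_n\to\theta_0$.

Put $y^\circ_{ij}=y^*_{ij}$ if $\cS_n$ occurs and all the errors in Theorem 1(i) are at most $\kappa_n$. Otherwise put $y^\circ_{ij}=q_n(U_j,X_i)$. Mark with $\circ$ the statistics computed from these values. By Theorem 1(i), the probability that $\cS_n$ occurs and they differ from the actual statistics tends to zero. Uniformly in $\theta$,
$$G_n^\circ(\theta)=\frac nN\cdot\frac1{n^2}\sum_{i,j}\delta^0_j\,g(q_n(U_j,X_i),X_i;\theta)+O(\kappa_n),$$
and the same holds for the $\theta$-derivative. By (\ref{rootn}), $\kappa_n=o(n^{-1/2})$.

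Given $\delta_j^0=1$ and $X_j$, the rank $U_j$ is uniform, because response is ignorable on $\cX_0$. Let $\mu_n,\gamma_n,p_{0n}$ be computed under $P_n$ at $\theta_n$. At $\theta=\theta_n$ and for $i\ne j$, the summand is bounded and has mean zero. Its conditional mean is $p_{0n}\mu_n(X_i)$ given unit $i$, and $\delta_j^0\gamma_n(U_j)$ given unit $j$. In the Hoeffding decomposition of the double average, the diagonal and degenerate parts are $O_p(1/n)$. Therefore
\begin{equation}\label{lin}
\sqrt n\,G_n^\circ(\theta_n)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\mu_n(X_i)+\frac{\delta_i^0}{p_{0n}}\gamma_n(U_i)\Big\}+o_p(1).
\end{equation}
The two terms in braces are bounded, centred and uncorrelated, and their total variance tends to $V_*$. By Lindeberg's theorem, (\ref{lin}) converges to $N(0,V_*)$.

The same decomposition at each fixed $\theta$, together with the Lipschitz condition, shows that $G_n^\circ$ and its derivative converge uniformly in probability to $E_Pg$ and its derivative. Hence $\tilde\theta_n^\circ\to_p\theta_0$. Conditioning on one unit and using the variance bound for an average of bounded independent terms then gives
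$$\frac1n\sum_i|\hat\mu_i^\circ-\mu_n(X_i)|^2+\frac1n\sum_j\delta_j^0|\hat\gamma_j^\circ-\gamma_n(U_j)|^2=o_p(1).$$
So $\hat V^\circ\to_pV_*$, $\hat\theta_n^\circ\to_p\theta_0$ and $\hat\Sigma^\circ\to_p\Sigma_*$. Expanding the first-order condition about $\theta_n$ yields
$$\sqrt n(\hat\theta_n^\circ-\theta_n)=-\Sigma_*\Gamma^TV_*^{-1}\sqrt n\,G_n^\circ(\theta_n)+o_p(1)\to_dN(0,\Sigma_*).$$

\textbf{(2) Proof of Theorem 3(i).} In case (b), $P_n(\cS_n)\to1$ by Theorem 1(ii). In case (a) this follows from $P(\cS_n)\to1$ and contiguity. Contiguity also gives $P_n\to P$, by the law of large numbers for bounded continuous functions of $O$.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which the components of $P_n$ converge locally uniformly to those of some $\bar P\in\cP_0(L)$. This law is equivalent to $P$. Both are ignorable on $\cX_0$, so $\lambda\equiv1$ in Theorem 2 and $\bar P=P$. Step (1) now applies along that subsequence, which proves (i).

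\textbf{(3) Proof of Theorem 3(ii).} Let $\tilde\mu$ be a Lipschitz function with $E\tilde\mu(X)=0$ that is close to $\mu$ in $L^2$. Let $\chi:\cX\to[0,1]$ be Lipschitz, equal to one within distance $\epsilon$ of $\cX_0$ and zero beyond distance $2\epsilon$. Put $B=\gamma/p_0$, which is Lipschitz with integral zero. For small $t\in\mathbb R^r$, define $P_t$ as follows. The covariate has density $f_X(1+t^T\tilde\mu)$. Independently, $V$ has density $1+t^TB$, and $Y=q(V,X)$. The response probability is
$$\pi(X,Y)\,\frac{1+\chi(X)t^TB(V)}{1+t^TB(V)}.$$
Where $\chi=1$ this equals $\pi$. On the rest of the support, $\pi$ is bounded away from one by compactness. So for small $t$ these are valid laws, all lying in one $\cP_0(L')$.

The likelihood ratio of $O$ under $P_t$ relative to $P$ is
$$\{1+t^T\tilde\mu(X)\}\big[1+\chi(X)\,t^TE\{B(U)|O\}\big].$$
For $\delta=1$ this is immediate. For $\delta=0$ it follows from $E\{\delta B(U)|X\}=-E\{(1-\delta)B(U)|X\}$. The family is therefore regular, with score $\tilde\mu(X)+\chi(X)E\{B(U)|O\}$. For $X\in\cX_0$ we have $E\{B(U)|O\}=\delta B(U)$. As $\tilde\mu\to\mu$ and $\epsilon\to0$, the score converges in $L^2$ to $\mu(X)+\delta^0\gamma(U)/p_0$. Its covariance matrix $\mathcal I$ thus tends to $V_*$.

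The $t$-derivative of $E_{P_t}g(Y,X;\theta_0)$ at zero is $M=E(\mu\tilde\mu^T)+E\gamma^{\otimes2}/p_0$, which also tends to $V_*$. By the implicit function theorem, there is a $C^1$ map $t(\theta)$ with
$$E_{P_{t(\theta)}}g(Y,X;\theta)=0,\qquad t(\theta_0)=0,\qquad t'(\theta_0)=-M^{-1}\Gamma.$$
The submodel $P_{t(\theta)}$ has information $(M^{-1}\Gamma)^T\mathcal I\,M^{-1}\Gamma$ at $\theta_0$, and this converges to $\Sigma_*^{-1}$.

\textbf{(4) Proof of Corollary 1.} We have $E(\varepsilon|U)=\gamma(U)$ and $E\{p(X)\gamma(U)^{\otimes2}\}=p_0E\gamma(U)^{\otimes2}$. Expanding the square gives (\ref{gap}). For the mean, the difference vanishes only if
$$q(\tau,x)-\int_0^1q(u,x)\,du=\frac{p(x)}{p_0}\Big\{Eq(\tau,X)-\int_0^1Eq(u,X)\,du\Big\}\quad\text{for all }\tau,x.$$
This defines a closed linear subspace of $\mathbb B$. It is proper, since it cannot contain both $\tau$ and $\tau(1+x_1)$. It is therefore shy, as the uniform measure on a transversal segment shows.

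\textbf{(5) Proof of Corollary 2.} If the assertion fails, it fails along a subsequence of laws in $\mathcal K$. By compactness we may assume that their components converge to those of a member of $\mathcal K$. By step (1), the auxiliary Wald statistic has a $\chi^2_{d_\theta}$ limit. On $\cS_n$ it equals the actual statistic, outside an event of vanishing probability. This is a contradiction. \hfill$\square$

\subsection*{F: Proof of Theorem 4}

\textbf{(1) A family of rough laws.} In (\ref{W}), choose the signs level by level so that $\omega_{jk}$ agrees with the contribution of the lower levels to the midpoint deviation on $I_{jk}$. Every such deviation of $W$ is then at least $j^{-2}2^{-j}$ in absolute value. Let $W_n$ be the series truncated at the first level $j_n$ with $2^{-j_n}\le\ell_n/4$. Put $\Lambda(\tau)=\tau+c_0W(\tau)$ and $\Lambda_n(\tau)=\tau+c_0W_n(\tau)$, with $c_0>0$ so small that all their slopes lie in $[1/2,3/2]$. Then $\Lambda_n\to\Lambda$ in $C^1$, and
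$$\|\Lambda_n^{(i)}\|_\infty\le C_i\ell_n^{1-i}\quad(i\ge1),\qquad\Omega_{\Lambda_n}(u)\ge\frac{cu}{\log^2(1/u)}\quad(\ell_n/2\le u\le1/4).$$
The second bound holds because an interval of length $u$ contains a dyadic interval of length in $(u/4,u/2]$. It holds for $\Lambda$ for all $0<u\le1/4$.

Put $\kappa_*=\ell_n^{1-1/s}=n^{-(s-1)/(s+d)}$. Let $\zeta_n(\tau,x)$ be smooth and vanish at $\tau=0$ and $\tau=1$, with all partial derivatives of order at most $m+1$ bounded by $\kappa_*$. Define
$$q_n(\tau,x)=\Lambda_n\{\tau+\zeta_n(\tau,x)\}.$$
We claim that, for large $L$ and $n$, $q_n$ satisfies (M1), (M2), and (\ref{rough}) on $[\ell_n,1/L]$. Condition (M2) is clear.

For $1\le k\le m+1$, the chain rule bounds every $x$-derivative of $q_n$ of order $k$ by
$$C\sum_{i=1}^k\ell_n^{1-i}\kappa_*^i\le C\ell_n^{1-k/s}.$$
These bounds are at most $C$ for $k\le m$. Over a distance $z$, a derivative of order $m$ changes by at most $C\min\{\ell_n^{1-m/s},\,z\ell_n^{1-(m+1)/s}\}\le Cz^{s-m}$. This proves (M1).

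On an interval of length $u$, the map $\tau\mapsto\tau+\zeta_n(\tau,x)$ differs from its chord by at most $\kappa_*u^2$, and its image has length between $u/2$ and $2u$. Hence $\Omega_{q_n}(u)\ge cu/\log^2(1/u)-u^2$ for $\ell_n\le u\le1/8$. This implies (\ref{rough}) on $[\ell_n,1/L]$ for large $L$.

From now on $X$ is uniform. Let $P_{n0}$ have quantile function $\Lambda_n(\tau)$, and let $P_{n1}$ have quantile function $q_n$. Put $Z=\Lambda_n^{-1}(Y)$. Given $X=x$, $Z$ is uniform on $[0,1]$ under $P_{n0}$. Under $P_{n1}$ it has density $1/\{1+\partial_\tau\zeta_n(\tau,x)\}$ at the point $\tau+\zeta_n(\tau,x)$.

\textbf{(2) Proof of (i).} Since $\cX_0$ is closed and differs from $\cX$, there is a smooth nonzero $\chi\ge0$ that vanishes on $\cX_0$. Scale it so that $\zeta_n=\kappa_*\tau(1-\tau)\chi(x)$ meets the derivative bounds of step (1). Give $P_{n0}$ response probability $1/2$. Give $P_{n1}$ response probability
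$$\tfrac12\big\{1+\partial_\tau\zeta_n(F_n(y|x),x)\big\},$$
where $F_n$ is its conditional distribution function. This is Lipschitz uniformly in $n$, and it equals $1/2$ on $\cX_0$. Both laws therefore belong to $\cP_0(L)\cap\cR_n(L,H)$.

Under both laws, $(X,Z)$ has subdensity $1/2$ on $\{\delta=1\}$, so they are equivalent. Their means differ by at least $E\zeta_n(U,X)/2\ge c\kappa_*$. Any estimator misses one of the two means by half this amount with probability at least $1/2$.

\textbf{(3) Proof of (ii).} Use the response probability $p(x)=(1+x_1)/2$ throughout. Let $P$ have quantile function $\Lambda(\tau)$, and put $\sigma^2=\mathrm{Var}\,\Lambda(U)$. Then $V_*=\sigma^2/Ep(X)<\sigma^2E\{1/p(X)\}=V_0$.

Take $\zeta_n=n^{-1/2}\zeta$, for a fixed smooth $\zeta$ that vanishes at $\tau=0$ and $\tau=1$. Because $s<d+2$, we have $n^{-1/2}=o(\kappa_*)$. Step (1) thus applies for large $n$, with $L$ independent of $\zeta$. Both $P_{n0}$ and $P_{n1}$ converge to $P$.

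Under $P_{n1}$, $Z$ has conditional density $1-n^{-1/2}\partial_\tau\zeta(z,x)+O(1/n)$. So under $P_{n0}$ the log likelihood ratio of the observed sample converges to $N(-\mathcal I/2,\mathcal I)$, where $\mathcal I=E[p(X)\{\partial_\tau\zeta(U,X)\}^2]$. Also,
$$\sqrt n\{\theta(P_{n1})-\theta(P_{n0})\}\to c_\zeta=E\{\Lambda'(U)\zeta(U,X)\}=-E[\{\Lambda(U)-E\Lambda(U)\}\partial_\tau\zeta(U,X)].$$
Suppose $c_\zeta>0$. The test that rejects when $\check\theta_n>\theta(P_{n0})$ has limiting level $1/2$ and limiting power $\Phi(c_\zeta/\sqrt v)$, where $\Phi$ is the standard normal distribution function. By the Neyman--Pearson lemma, this power is at most $\Phi(\sqrt{\mathcal I})$. Hence $v\ge c_\zeta^2/\mathcal I$.

Finally, let $-\partial_\tau\zeta$ tend in $L^2$ to $\{\Lambda(\tau)-E\Lambda(U)\}/p(x)$. This is possible because that function integrates to zero in $\tau$ for each $x$. Then $c_\zeta$ and $\mathcal I$ both tend to $V_0$, and so $v\ge V_0$. \hfill$\square$

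\section*{References}
\begin{list}{}{\leftmargin0.5cm\itemindent-0.5cm\itemsep0pt}
\item Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \textit{Econometrica} 85, 1--28.
\item Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. \textit{Ann. Statist.} 34, 326--349.
\item Chen, S. and Yu, C. (2014). Generalized method of moments estimator based on semiparametric quantile regression imputation. arXiv:1404.3239.
\item Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \textit{Ann. Statist.} 36, 808--843.
\item Chen, X. and Santos, A. (2018). Overidentification in regular models. \textit{Econometrica} 86, 1771--1817.
\item Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \textit{J. Amer. Statist. Assoc.} 89, 81--87.
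\item Clausel, M. and Nicolay, S. (2010). Some prevalent results about strongly monoH\"older functions. \textit{Nonlinearity} 23, 2101--2116.
\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \textit{J. Econometrics} 154, 1--15.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica} 66, 315--331.
\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \textit{Bernoulli} 15, 614--633.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \textit{Bull. Amer. Math. Soc.} 27, 217--238.
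\item Manski, C. F. (2003). \textit{Partial Identification of Probability Distributions}. Springer.
\item Meister, A. and Rei\ss, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \textit{Probab. Theory Related Fields} 155, 201--229.
\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \textit{J. Amer. Statist. Assoc.} 111, 1673--1683.
\item Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. \textit{J. R. Stat. Soc. B} 70, 371--388.
\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textit{Ann. Statist.} 37, 2245--2277.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{J. Amer. Statist. Assoc.} 89, 846--866.
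\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. \textit{Ann. Statist.} 37, 490--517.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \textit{Statist. Sinica} 24, 1097--1116.
\end{list}

\end{document}
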